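# Identifying latent distances when the noise is learnt

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent coordinates of a generative model are arbitrary, so latent distances are measured with a metric pulled back through the decoder. When the decoder is stochastic, this metric, whether Riemannian or Finslerian, depends on a noise that is itself learnt. Two models of the same data may then disagree about what is signal and what is noise, and their distances can differ by an arbitrary factor.

We prove that high dimension removes this ambiguity. Consider Gaussian decoders on compact latent spaces, with unknown prior, unknown mean and unknown latent-dependent diagonal variance. Suppose that changes of the mean are spread over the coordinates, and that the variance is analytic or given by a standard network. Once the data dimension $D$ exceeds a constant, the data distribution determines such a model up to reparametrisation. Its Riemannian and Finsler distances are therefore identified exactly.

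We then allow arbitrary unknown noise with conditionally independent coordinates. Two regular models whose data distributions are within a small total variation distance $\delta$ have the same latent distances, up to a relative error of order $\frac1{D^2}+\frac1{D\log(1/\delta)}$. Both terms are optimal.

## 1 Introduction

A generative model explains observations $x\in\mathbb R^D$ by a latent variable $z$ in a low-dimensional space $\mathcal Z$, and by a decoder that turns $z$ into $x$. The data cannot determine $z$ itself, because the decoder can absorb any change of latent coordinates. Hauberg (2018) therefore argued for reporting coordinate-free quantities, such as the geodesic distances of the metric that the decoder pulls back from the data space.

Decoders are usually stochastic. A variational autoencoder learns a mean and a standard deviation for each coordinate, and outputs
$$f(z)=\mu(z)+\sigma(z)\odot\epsilon,\qquad \epsilon\sim\mathcal N(0,I_D).$$
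The length $|df(v)|$ of a latent vector $v$ is then random. Its root mean square gives the expected Riemannian metric (Tosi et al., 2014; Arvanitidis et al., 2018). Its mean gives the Finsler metric of Pouplin et al. (2023), who showed for Gaussian processes that the two agree up to $\mathcal O(1/D)$. In both metrics, the derivative of $\sigma$ is what keeps geodesics near the data.

These metrics are used because two models fitted to the same data should report the same distances. Invariance under reparametrisation does not guarantee this. Two models with the same data distribution may divide its variability differently between the latent variable and the noise. When the noise is known, deconvolution removes that freedom and distances are identified (Syrota et al., 2025). When the noise is learnt, there is no fixed kernel to deconvolve.

**In this paper**, we determine how far the data distribution fixes the geometry of a stochastic decoder. There are three findings.

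1. A learnt variance can destroy identifiability, even for injective analytic Gaussian decoders on a compact interval.
2. If changes of the mean are spread over the coordinates and $D$ exceeds a constant, Gaussian decoders with learnt variance are identified exactly, up to reparametrisation.
3. For arbitrary noise, the Riemannian and Finsler metrics are identified up to a relative error $\mathcal O(1/D^2)$, and this rate is sharp. We also find the sharp rate when the two data distributions agree only approximately.

**We conclude** that, in high dimensions, latent distances are determined by the data even when the noise is learnt. The remaining ambiguity is smaller than the order $1/D$ at which the Finsler and Riemannian metrics differ.

### 1.1 Outline of the paper

Section 2 defines the models, their metrics and our assumptions. Section 3 compares two models of the same data, first with Gaussian noise and then with arbitrary noise. Section 4 gives two examples that mark the limits of these results. The full proofs for Section 3 are in Appendix A.

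### 1.2 Related works

**Identifiability of generative models.** The closest result is that of Syrota et al. (2025), who identify the pullback metric of an injective decoder under a fixed noise mechanism that can be undone. A fixed noise is also assumed by Khemakhem et al. (2020) and Kivva et al. (2022). Gassiat et al. (2022) allow an unknown additive noise that is independent of the signal. These settings exclude a learnt variance that depends on $z$.

**Mixtures and conditional independence.** Location-scale mixtures of Gaussians are not identifiable in general (Teicher, 1960). Bruni and Koch (1985) study them over compact domains, and are sometimes quoted as showing that compact support is enough. Proposition 4.1 shows that this reading is too strong.

Conditional independence is a classical source of identifiability for linear factor models (Anderson and Rubin, 1956) and finite mixtures (Allman et al., 2009). Hu and Schennach (2008) treat continuous latent variables by assuming that certain integral operators are injective. That assumption is impossible for binary data, and for Gaussian decoders a property of this kind is what we have to prove. Douglas (2001) showed that the ambiguity of one-dimensional binary models vanishes as $D\to\infty$. Tian et al. (2017) showed that binomial mixtures with $D$ trials can be resolved at scale $1/D$. Their model has identical coordinates, and is the precursor of the scale found here.

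**Tools from other areas.** Solutions of the heat equation that vanish on an interval of times go back to Tychonoff (1935). Our first example uses a barrier stopping time, as in Root (1969). Band-limited kernels and sinusoidal perturbations were used for manifold deconvolution with known noise by Genovese et al. (2012). The passage from closeness of manifolds to closeness of their distances appears in Aamari et al. (2023).

## 2 Geometry of stochastic decoders

### 2.1 Models and metrics

For a vector $a$ with $D$ entries, each in $\mathbb R$ or $\mathbb R^2$, we write
$$|a|_1=\frac1D\sum_j|a_j|,\qquad |a|_D^2=\frac1D\sum_j|a_j|^2,\qquad |a|_\infty=\max_j|a_j|.$$
The usual Euclidean norm is $|a|$. The vector $a_J$ is $a$ with its entries outside $J\subset[D]=\{1,\dots,D\}$ set to zero.

**Definition 2.1.** A **model** consists of three objects:

- a compact connected smooth manifold $\mathcal Z$ of positive dimension, possibly with boundary;
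- a prior $\pi$ on $\mathcal Z$ with full support;
- a decoder $p(x\mid z)=\prod_{j=1}^Dp_j(x_j\mid z)$.

We assume that the conditional means $\mu_j$ and standard deviations $\sigma_j>0$ are $C^1$, and that $\mu:\mathcal Z\to\mathbb R^D$ is an embedding. The **data distribution** is $\mathbb P=\int p(\cdot\mid z)\,\pi(dz)$. The model is **Gaussian** if every $p_j(\cdot\mid z)$ is Gaussian.

Put $\Theta=(\mu,\sigma)$. As in Arvanitidis et al. (2018) and Eklund and Hauberg (2019), we attach to the model the Gaussian process $f=\mu+\sigma\odot\epsilon$, with the same $\epsilon$ for all $z$.

**Definition 2.2.** The **Riemannian norm** and the **Finsler norm** of a tangent vector $v$ are
$$\|v\|_R=\big(\mathbb E|df(v)|_D^2\big)^{1/2}=|d\Theta(v)|_D,\qquad \|v\|_F=\mathbb E|df(v)|_D.$$
Their geodesic distances are $d_R$ and $d_F$.

By Jensen's inequality, $|d\mu(v)|_D\le\|v\|_F\le\|v\|_R$. A prime will mark the objects of a second model.

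### 2.2 Spread means and tame variances

Coordinates that carry only noise cannot help with identification. We therefore need the latent variable to act on many coordinates.

**Definition 2.3.** A model is **$\kappa$-spread** if $|\mu(z)-\mu(y)|_D\ge\kappa\,|\mu(z)-\mu(y)|_\infty$ for all $z,y\in\mathcal Z$.

**Definition 2.4.** A model is **tame** if its set of variance vectors $\{(\sigma_j^2(z))_{j\le D}:z\in\mathcal Z\}$ is covered by countably many embedded $C^1$ submanifolds of $\mathbb R^D$, of dimension at most $\dim\mathcal Z$, on each of which every projection $s\mapsto s_J$ has constant rank.

Both conditions are invariant under reparametrisation.

Tameness holds whenever $\sigma$ is definable in an o-minimal structure (van den Dries, 1998). Indeed, the image of $\sigma^2$ is then a finite union of $C^1$ cells. On each cell the ranks are locally constant outside a definable set of smaller dimension, and we conclude by induction on the dimension. This covers real-analytic variances, and networks with analytic or piecewise polynomial activations, of any size and with any weights.

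Quantitative statements need uniform bounds. For these, we regard $\mathcal Z$ as a fixed smooth submanifold of some Euclidean space.

**Definition 2.5.** Let $K\ge1$. A model is **$K$-regular** if $\mathcal Z$ has no boundary, the prior has a density in $[1/K,K]$, and for all $j,z,y$,
$$\|\mu_j\|_{C^2},\ \|\sigma_j\|_{C^2},\ \frac1{\sigma_j(z)},\ \mathbb E[x_j^4\mid z]\ \le K,\qquad |\mu(z)-\mu(y)|_D\ge\frac{|z-y|}K.$$

The noise of a regular model may be discrete or continuous, and its shape may depend on both $j$ and $z$.

## 3 Comparison of two models of the same data

### 3.1 Exact identification of Gaussian decoders

**Theorem 3.1.** *For every $q\ge1$ and $\kappa>0$ there is $D_0(q,\kappa)$ with the following property. Let $D\ge D_0$. Consider two tame, $\kappa$-spread Gaussian models, whose latent dimensions are at most $q$ and whose priors have continuous densities. If $\mathbb P=\mathbb P'$, then there is a $C^1$ diffeomorphism $\varphi:\mathcal Z\to\mathcal Z'$ such that*
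$$\mu'\circ\varphi=\mu,\qquad\sigma'\circ\varphi=\sigma,\qquad\varphi_*\pi=\pi'.$$

**Proof outline.** The full proof is in Section A.1. The data distribution determines the averages of products of solutions of the heat equation, where each mean plays the role of space and each variance the role of time. Some solutions decay in time and grow in space, while others do the opposite. At most $2q$ coordinates of the first kind are enough to localise the variances. Because the mean is spread, the remaining coordinates outweigh their growth. The product is a nearly positive peak of arbitrarily small width, which detects any difference between the models.

The threshold $D_0$ does not depend on the noise level, the curvature of the decoder, or the size or topology of the latent space.

**Corollary 3.2.** *Under these assumptions, $\varphi$ is an isometry for the Riemannian metric and for the Finsler metric. The two models have the same distances, geodesics and volumes.*

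**Proof.** Theorem 3.1 gives $f'\circ\varphi=f$ for every value of $\epsilon$. ∎

### 3.2 Relative bounds for arbitrary noise

Two trained models never have exactly the same data distribution, and many decoders are not Gaussian. The next theorem covers both situations. For $0\le\delta<1$, put
$$h^2=\frac1{D^2}+\frac1{D\log(1/\delta)},$$
where the second term is zero if $\delta=0$.

**Theorem 3.3.** *Fix $K$, and latent spaces $\mathcal Z,\mathcal Z'$ of dimensions at most $q$. There are constants $C,D_0$ with the following property. Let $D\ge D_0$ and $0\le\delta\le D^{-4(q+3)}$. If two $K$-regular models on $\mathcal Z$ and $\mathcal Z'$ satisfy $\mathrm{TV}(\mathbb P,\mathbb P')\le\delta$, then there is a $C^1$ diffeomorphism $\varphi:\mathcal Z\to\mathcal Z'$ with $|\Theta'\circ\varphi-\Theta|_\infty\le Ch^2$ and, for all tangent vectors $v\ne0$,*
$$\left|\frac{\|d\varphi(v)\|'_R}{\|v\|_R}-1\right|\le Ch^2,\qquad\left|\frac{\|d\varphi(v)\|'_F}{\|v\|_F}-1\right|\le Ch^2.$$

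**Proof outline.** The full proof is in Section A.2. Whatever the noise, a polynomial that is affine in each coordinate of $x$ is an unbiased estimate of the same polynomial in $\mu(z)$. One block of coordinates gives such a polynomial concentrated at scale $D^{-1/2}$. A second block gives oscillating factors that narrow it to scale $h$. Averaging the other coordinates against this kernel recovers them to second order in $h$.

**Corollary 3.4.** *Under these assumptions, $\varphi$ preserves Riemannian and Finsler lengths and distances up to a factor $1+\mathcal O(h^2)$. If $\mathbb P=\mathbb P'$, the factor is $1+\mathcal O(1/D^2)$.*

**Proof.** Integrate the bounds of Theorem 3.3 along curves and take infima. ∎

Throughout the range of the theorem, $h^2=\mathcal O(1/(D\log D))$. A correction of order $1/D$, such as the Finsler correction, is thus determined by the data to leading order.

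## 4 Examples

### 4.1 A Gaussian decoder whose distances are not identified

**Proposition 4.1.** *For $a>0$, consider the Gaussian decoder on $\mathcal Z=[-1,1]$ with $\mu_1(z)=az$ and $\sigma_1^2(z)=1+z^2$, whose other coordinates are standard normal. There is a prior of full support for which*
$$\mathbb P=\mathcal N(0,2)\otimes\mathcal N(0,I_{D-1}).$$
*This distribution does not depend on $a$, although $d_R(-1,1)\ge d_F(-1,1)\ge2a/\sqrt D$.*

**Proof.** Let $W$ be a standard Brownian motion, and let $\tau\le1$ be the first time $t$ at which $t+(W_t/a)^2=1$. Take as prior the law of $z=W_\tau/a$. It has full support, because $W$ stays uniformly close to any given linear path on $[0,1]$ with positive probability.

By the strong Markov property, the law of $W_2$ given $z$ is $\mathcal N(W_\tau,2-\tau)=\mathcal N(az,1+z^2)$. Its unconditional law is $\mathcal N(0,2)$. The bound on the distances follows from $\|v\|_F\ge|d\mu(v)|_D$. ∎

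These decoders are analytic and injective, but only $D^{-1/2}$-spread.

### 4.2 Binary decoders that attain the bound

**Proposition 4.2.** *For every $q\ge1$ there are $K,c>0$ such that the following holds for all large $D$ and all $0\le\delta\le1/D$. There are two $K$-regular models on the torus $\mathbb T^q$, with binary data and $\mathrm{TV}(\mathbb P,\mathbb P')\le\delta$, for which every bijection $\varphi$ satisfies*
$$\sup_{z\ne y}\left|\frac{d_R'(\varphi(z),\varphi(y))}{d_R(z,y)}-1\right|\ge ch^2.$$

**Proof.** Let $k=\min\{D+1,\lceil4\sqrt{D\log(1/\delta)}\,\rceil\}$, so that $k^{-2}$ has the order of $h^2$. Use the uniform prior on $(\mathbb R/2\pi\mathbb Z)^q$, and split the coordinates into $2q+1$ nearly equal groups. Each $x_j$ takes the values $\pm1$. In the first $2q$ groups the means are $\frac12\cos z_a$ and $\frac12\sin z_a$, for $a\le q$. In the last group the mean is $k^{-2}\cos(mkz_1)$, with $m=1$ in the first model and $m=2$ in the second. Both models are $K$-regular for some $K=K(q)$.

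*The data distributions.* The groups with $a\ge2$ are independent of the others and have the same law in both models. Let $\mathbf p(z_1)$ be the conditional law of the two groups with $a=1$. It is an $\ell^1$-valued trigonometric polynomial of degree at most $D$. Let $\mathbf r_m(z_1)$ be the conditional law of the last group. It is $2\pi/k$-periodic, and its average does not depend on $m$. In terms of Fourier coefficients,
$$\mathrm{TV}(\mathbb P,\mathbb P')=\frac12\Big\|\sum_{l\ne0}\hat{\mathbf p}(lk)\otimes(\hat{\mathbf r}_1-\hat{\mathbf r}_2)(-lk)\Big\|_{\ell^1}\le\sum_{l\ne0}\|\hat{\mathbf p}(lk)\|_{\ell^1}.$$
This vanishes if $k=D+1$.

Otherwise, put $\eta=k/(4D)$. When $|\operatorname{Im}z_1|=\eta$, each mean that occurs in $\mathbf p$ has $|\operatorname{Re}\mu_j|\le0.6$ and $|\operatorname{Im}\mu_j|\le\eta$. Hence $\frac12(|1+\mu_j|+|1-\mu_j|)\le1+2\eta^2$. Shifting the contour gives
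$$\|\hat{\mathbf p}(lk)\|_{\ell^1}\le e^{2D\eta^2-|l|k\eta}\le e^{-|l|k^2/(8D)}\le\delta^{2|l|},$$
and the sum is at most $\delta$.

*The distances.* Since $\sigma_j^2=1-\mu_j^2$, we have $d\mu_j^2+d\sigma_j^2=d\mu_j^2/(1-\mu_j^2)$. Therefore
$$\|v\|_R^2=\sum_{a\le q}g_a(z_a)v_a^2+\Big(\frac{\omega m^2}{k^2}\sin^2(mkz_1)+\mathcal O(k^{-4})\Big)v_1^2.$$
Here $\omega$ is the proportion of coordinates in the last group. The functions $g_a$ are the same in both models, are bounded below, and have bounded $C^1$ norms. The Riemannian volume is
$$\Big(\int\sqrt{g_1}+\frac{\omega m^2}{4k^2}\int\frac1{\sqrt{g_1}}+\mathcal O(k^{-3})\Big)\prod_{a\ge2}\int\sqrt{g_a}.$$
So the second volume exceeds the first by a factor of at least $1+ck^{-2}$. A bijection that stretches distances by at most $1+t$ increases volume by at most $(1+t)^q$. The claim follows. ∎

## 5 Discussion

We have asked whether the latent distances of a stochastic decoder are determined by the data it generates. Injectivity of the decoder is enough when the noise is known, but not when it is learnt. Identification is restored when many conditionally independent coordinates respond to the same latent variable. It is then exact for Gaussian decoders. For general noise it holds up to $\mathcal O(1/D^2)$, and binary data allow nothing better.

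The results have three limits. First, the threshold $D_0$ is not made explicit. Second, the latent space is compact. This allows a truncated Gaussian prior but not an untruncated one, for which the cutoffs of Lemma A.1 grow too fast to be integrated. Third, we identify the metrics built from $\mu$ and $\sigma$. The metric of a general Gaussian process also involves correlations between different latent points, which the law of one observation does not contain.

### Notations

| Symbol | Meaning |
|---|---|
| $\mathcal Z,\ \pi,\ \mathbb P$ | Latent space, prior and data distribution |
| $\Theta=(\mu,\sigma)$ | Conditional means and standard deviations |
| $\lVert\cdot\rVert_R,\ \lVert\cdot\rVert_F$ | Riemannian and Finsler norms |
| $\lvert a\rvert_1,\ \lvert a\rvert_D,\ \lvert a\rvert_\infty$ | Mean absolute entry, root mean square entry and largest absolute entry |
| $a_J$ | The vector $a$ with entries outside $J$ set to zero |
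| $\delta,\ h$ | Total variation bound and the corresponding resolution |

## A Proofs

### A.1 Exact identification of Gaussian decoders

We write points of $\mathbb R^D\times\mathbb R^D$ as $p=(u,s)$, where $u$ is a vector of means and $s$ a vector of variances. Given a base point $p_0=(u^0,s^0)$, we put $\Delta u=u-u^0$ and $\Delta s=s-s^0$.

For scalars $u,s$ and $t\in\mathbb C$, let $E_t(u,s)=e^{tu+t^2s/2}$. A compactly supported signed measure $\nu$ is **silent on $J\subset[D]$** if
$$\int\prod_{j\in J}E_{t_j}(u_j,s_j)\,d\nu=0\qquad\text{for all }t\in\mathbb C^J.$$
Silence is preserved by translations and by the scalings $(u_j,s_j)\mapsto(\gamma u_j,\gamma^2s_j)$.

**Lemma A.1.** *Let $g(u,s)$ be some $E_t$ or a real affine function of $u$. Let $I,I'$ be compact intervals, with $I$ in the interior of $I'$. There is a function $\tilde g$ that equals $g$ for $s\in I$, vanishes for $s\notin I'$, and is a locally uniform limit of linear combinations of the functions $E_t$. It is real if $g$ is real.*

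**Proof.** The function $g$ is entire and solves $\partial_sg=\frac12\partial_u^2g$. With $\alpha=g(0,\cdot)$ and $\beta=\partial_ug(0,\cdot)$, we have
$$g(u,s)=\sum_{k\ge0}2^k\Big(\alpha^{(k)}(s)\frac{u^{2k}}{(2k)!}+\beta^{(k)}(s)\frac{u^{2k+1}}{(2k+1)!}\Big).$$
Take a real cutoff $\chi$ of Gevrey class $3/2$, equal to one near $I$ and supported in $I'$. Define $\tilde g$ by the same series with $\chi\alpha$ and $\chi\beta$ in place of $\alpha$ and $\beta$.

These two functions are compactly supported and of Gevrey class $3/2$, so their Fourier transforms are $\mathcal O(e^{-c|\omega|^{2/3}})$. Fourier inversion gives
$$\tilde g(u,s)=\frac1{2\pi}\int e^{i\omega s}\Big(\widehat{\chi\alpha}(\omega)\cosh(\tau u)+\widehat{\chi\beta}(\omega)\frac{\sinh(\tau u)}\tau\Big)d\omega,\qquad\tau^2=2i\omega.$$
The series and the integral converge absolutely and locally uniformly, since $|\tau|=\sqrt{2|\omega|}$. For $\omega\ne0$ the integrand is a combination of $E_\tau$ and $E_{-\tau}$. ∎

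We next define two kernels. Let $\phi_n$ be the probability density on $\mathbb R^n$ proportional to $\exp(-\sum_kt_k^4)$, and let $\psi_n=\phi_n*\phi_n$. For real $a,b$, a vector $y\in\mathbb R^n$ and a real symmetric matrix $S$, put
$$v(a,b)=\frac1{\sqrt{2\pi}}\int e^{-\omega^2/2+i\omega b}\cosh\big(\sqrt{2i\omega}\,a\big)\,d\omega,\qquad w_n(y,S)=\int\psi_n(t)\,e^{it\cdot y-t^\top St/2}\,dt.$$

**Lemma A.2.** *These functions are continuous. With constants depending only on $n$:*

1. *$v(0,b)=e^{-b^2/2}$ and $|v(a,b)|\le C\exp(-b^2/4+C|a|^{4/3})$.*
2. *$w_n(y,0)\ge0$, $w_n(0,0)=1$ and $|w_n(y,S)|\le C\exp(-c|y|^{4/3}+C\|S\|^2)$.*
3. *$|w_1(a,b)|\le\exp(C|b|+Cb^2)$. If $|b|\le1$, then $|w_1(a,b)-1|\le C(a^2+|b|)$.*

**Proof.** Continuity follows from dominated convergence.

(1) The integrand is entire in $\omega$. Shifting $\omega$ to $\omega+ib$ gives
$$v(a,b)=\frac{e^{-b^2/2}}{\sqrt{2\pi}}\int e^{-\omega^2/2}\cosh\big(\sqrt{2i\omega-2b}\;a\big)\,d\omega.$$
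Apply Young's inequality $|a|\sqrt{2|x|}\le x^2/4+C|a|^{4/3}$ with $x=\omega$ and with $x=b$.

(2) The function $w_n(\cdot,0)$ is the square of the Fourier transform of $\phi_n$, which is real. For real scalars, $\operatorname{Re}(t+i\eta)^4\ge t^4/2-17\eta^4$. It follows that $|\psi_n(t+i\eta)|\le Ce^{-c|t|^4+C|\eta|^4}$. Shift $t$ to $t+i\eta$, and use
$$\|S\|(|t|^2+|\eta|^2)\le\tfrac c2(|t|^4+|\eta|^4)+C\|S\|^2.$$
This gives $|w_n(y,S)|\le Ce^{-\eta\cdot y+C|\eta|^4+C\|S\|^2}$. Choose for $\eta$ a small multiple of $|y|^{-2/3}y$.

(3) We have $w_1(a,b)=\int\psi_1(t)\cos(ta)e^{-t^2b/2}dt$, where $\psi_1$ is a probability density bounded by $Ce^{-ct^4}$. This gives the second bound. It also gives $|w_1|\le1+C|b|$ for $|b|\le1$, and $|w_1|\le e^{Cb^2}$ for $|b|\ge1$. ∎

The kernels $v$ and $w_n$ have the same exponents with opposite signs. The next lemma combines them.

**Lemma A.3.** *Fix $q$ and $\Lambda$, and let $D$ be large in terms of them. Let $A,B,T\subset[D]$ be disjoint, with $|A|\le2q$.*

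*Let $P$ be a $2q\times D$ matrix whose columns $P_j$ vanish outside $T$ and satisfy $|P_j|\le\Lambda/D$. Let $\nu$ be a compactly supported signed measure and $p_0$ a base point. Assume that:*

- *(a) On $\operatorname{supp}\nu$, we have $|\Delta s_{B\cup T}|_\infty\le\Lambda|\Delta s_A|_\infty$ and $|\Delta u_A|_\infty\le\Lambda|\Delta u_B|_1$.*
- *(b) For some $r_0>0$, on the set $N=\operatorname{supp}\nu\cap\{|\Delta u_B|_1<r_0\}$ we have $\nu\ge0$ and $|\Delta u_{A\cup B}|_\infty\le\Lambda|P\Delta u|$.*
- *(c) $\liminf_{r\to0}r^{-q}\,\nu\{|p-p_0|\le r\}>0$.*

*Then $\nu$ is not silent on $A\cup B\cup T$.*

**Proof.** The constants $c,C$ depend only on $q$ and $\Lambda$. For $r>0$, put
$$a=\frac{\Delta u}r,\qquad b=\frac{\Delta s}{D^{1/4}r^2},\qquad y=Pa,\qquad S=D^{1/4}\sum_{j\in T}b_jP_jP_j^\top,$$
and define
$$k_r=\prod_{j\in A}v(D^{-1/8}a_j,b_j)\ \cdot\ w_{2q}(y,S)\ \cdot\ \prod_{j\in B}w_1(D^{-3/4}a_j,D^{-5/4}b_j).$$
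This is an absolutely convergent superposition of products $\prod_jE_{t_j}(\Delta u_j,\Delta s_j)$. The frequencies are $t_j=\pm\sqrt{2i\omega_j}\,D^{-1/8}/r$ on $A$, $t_j=i\,t\cdot P_j/r$ on $T$, and $t_j=i\tau_jD^{-3/4}/r$ on $B$, where $\omega_j$, $t$ and $\tau_j$ are the variables of integration. It therefore suffices to find $r$ with $\int k_r\,d\nu\ne0$.

By (a), on the support of $\nu$,
$$\|S\|\le CD^{-3/4}|b_A|,\qquad\sum_{j\in B}D^{-5/4}|b_j|\le CD^{-1/4}|b_A|.\tag{1}$$

*Outside $N$.* Apply parts 1 and 2 of Lemma A.2 to all the factors. Jensen's inequality gives $\sum_{j\in B}|D^{-3/4}a_j|^{4/3}\ge|a_B|_1^{4/3}$. Together with (a) and (1), this yields
$$|k_r|\le C^D\exp\Big(-\big(\tfrac14-CD^{-1/2}\big)|b_A|^2-\big(c-CD^{-1/6}\big)|a_B|_1^{4/3}\Big).$$
Here $|a_B|_1\ge r_0/r$. For fixed large $D$, the integral outside $N$ thus tends to zero faster than any power of $r$.

*On $N$.* Now $|a_{A\cup B}|_\infty\le\Lambda|y|$. Using part 3 of Lemma A.2 for the last product, we obtain, for large $D$,
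$$|k_r|\le C\exp\big(-c|y|^{4/3}-c|b_A|^2\big).$$
Let $k^0=e^{-|b_A|^2/2}w_{2q}(y,0)\ge0$, which obeys the same bound. As $D\to\infty$, the difference $k_r-k^0$ tends to zero uniformly where $(y,b_A)$ is bounded. For the first two factors this follows from continuity. The last product tends to one by part 3, by (1), and because $\sum_{j\in B}D^{-3/2}a_j^2\le CD^{-1/2}|y|^2$.

Put $\varrho=\max\{|P\Delta u|,\,D^{-1/8}|\Delta s_A|^{1/2}\}$, so that $\varrho/r=\max\{|y|,|b_A|^{1/2}\}$. We have shown that
$$|k_r-k^0|\le\eta_D\,(1+\varrho/r)^{-2q-2}\quad\text{on }N,\tag{2}$$
where $\eta_D\to0$ depends only on $D$, $q$ and $\Lambda$. There is also $c_0=c_0(q)\in(0,1)$ such that $k^0\ge c_0$ where $\varrho\le c_0r$.

*Choice of $r$.* Let $V(R)=\nu(N\cap\{\varrho\le R\})$. By (c), $V(R)/R^{2q+1}\to\infty$ as $R\to0$. For $R_1>0$, choose $c_0r\ge R_1$ at which this ratio is at least half its supremum over $[R_1,\infty)$. Since $V$ is bounded, $r\to0$ as $R_1\to0$. By construction,
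$$V(R)\le2\big(R/(c_0r)\big)^{2q+1}V(c_0r)\qquad\text{for all }R\ge c_0r.$$
Summing (2) over dyadic shells gives
$$\operatorname{Re}\int_Nk_r\,d\nu\ge(c_0-C\eta_D)\,V(c_0r).$$
Fix $D$ so large that $C\eta_D\le c_0/2$. For small $r$ chosen as above, the right side exceeds $r^{2q+1}$, and so it dominates the integral outside $N$. ∎

**Proof of Theorem 3.1.** The constants $c,C$ now depend only on $q$ and $\kappa$. Let $M$ and $M'$ be the images of the embeddings $(\mu,\sigma^2)$ and $(\mu',\sigma'^2)$. Let $\nu$ be the image of $\pi$ minus the image of $\pi'$. The moment generating functions of $\mathbb P$ and $\mathbb P'$ agree, so $\nu$ is silent on $[D]$.

If $\nu=0$, then $M=M'$ because the priors have full support, and $\varphi=\mu'^{-1}\circ\mu$ has the required properties. We assume $\nu\ne0$ and derive a contradiction with Lemma A.3.

*Step 1: the base point.* The projection of $\operatorname{supp}\nu$ to the variances is compact. By tameness, it is covered by countably many compact pieces of the submanifolds in Definition 2.4. By Baire's theorem, there is an open set $U\subset\mathbb R^D$ in which this projection is nonempty and lies in a single such submanifold $\mathcal S$.

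After exchanging the models if necessary, there is $p_0\in M$ with $s^0\in U$, such that $\nu\ge0$ near $p_0$ and (c) holds. To see this, suppose first that $M$ and $M'$ differ in $\mathbb R^D\times U$, say that $M\setminus M'$ meets this set. Take a point there at which the prior density is positive. If instead they coincide in $\mathbb R^D\times U$, then $\nu$ has a continuous density on their common part, and we take a point where it is nonzero.

*Step 2: three facts about coordinates.* Put $\theta=\kappa^2/4$ and $L=\lfloor\theta D/(4q)\rfloor$.

**(F1)** Let $\xi$ be a chord or a tangent vector of $\mu(\mathcal Z)$ or of $\mu'(\mathcal Z')$. If $J$ omits at most $2\theta D$ coordinates, then $|\xi|_\infty\le C|\xi_J|_1$.

Indeed, $|\xi|_1|\xi|_\infty\ge|\xi|_D^2\ge\kappa^2|\xi|_\infty^2$, and the omitted coordinates contribute at most $\kappa^2|\xi|_\infty/2$ to $|\xi|_1$.

**(F2)** Every $J\subset[D]$ has a subset $A$ with $|A|\le q$ such that $|\Delta s_J|_\infty\le2q|\Delta s_A|_\infty$ on $\mathcal S$ near $s^0$. We say that $A$ **dominates** $J$.

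By the constant rank theorem, a neighbourhood of $s^0$ in $\mathcal S$ projects onto a $C^1$ submanifold of $\mathbb R^J$ of dimension at most $q$. Write a basis of its tangent space as the columns of a matrix, and let $A$ index a maximal minor of largest absolute value. By Cramer's rule, every coordinate on the tangent space is a combination of those in $A$, with coefficients in $[-1,1]$. Locally, the submanifold is thus a graph over the coordinates in $A$, with partial derivatives bounded by $2$.

**(F3)** Let $u^*$ be a point of $\mu(\mathcal Z)$ or of $\mu'(\mathcal Z')$, and let $J$ omit at most $2\theta D-qL$ coordinates. There is a $q\times D$ matrix $P$ such that
$$|u-u^*|_\infty\le C|P(u-u^*)|$$
for all $u$ on that manifold near $u^*$. It has at most $qL$ nonzero columns, all in $J$ and of norm at most $C/D$.

Let $\iota$ be an isometry of the tangent space at $u^*$, with the norm $|\cdot|_D$, into $\mathbb R^q$. Choose $L$ disjoint sets $T_l\subset J$ in succession, each indexing a largest maximal minor among the coordinates that remain. By (F1) and Cramer's rule, $\xi\mapsto\xi_{T_l}$ is an isomorphism from the tangent space onto $\mathbb R^{T_l}$, with $|\xi|_\infty\le C|\xi_{T_l}|_\infty$. So $\iota$ is represented by a matrix with bounded columns supported in $T_l$. Let $P$ be the average of these $L$ matrices. Then $|P\xi|=|\xi|_D\ge\kappa|\xi|_\infty$ for tangent vectors, and the claim follows because the manifold is $C^1$.

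*Step 3: the choice of $A,B,T$ and $P$.* Let $A_0$ dominate $[D]$. We choose $A,B,T$ disjoint from $A_0$, in one of two ways.

*Case 1: some $p_1=(u^1,s^1)\in M'$ has $u^1_j\ne u_j^0$ for at most $\theta D$ indices $j$.* Let $J$ be the complement of these indices and of $A_0$, and let $A$ dominate $J$. Apply (F3) in $J\setminus A$ at $u^0\in\mu(\mathcal Z)$ and at $u^1\in\mu'(\mathcal Z')$, and stack the two matrices to form $P$. Let $T$ be the set of its nonzero columns, and $B=J\setminus(A\cup T)$. The set $B$ omits at most $\theta D+2q+2qL\le2\theta D$ coordinates.

On the coordinates in $J$ we have $\Delta u=u-u^0=u-u^1$. So (F1) gives $|\Delta u_A|_\infty\le C|\Delta u_B|_1$ on both $M$ and $M'$. It also shows that $|\Delta u_B|_1$ is small only near $p_0$ in $M$ and near $p_1$ in $M'$. There, (F3) gives $|\Delta u_{A\cup B}|_\infty\le C|P\Delta u|$. If $p_1\ne p_0$, then $p_1\notin M$ by (F1), so $\nu\le0$ near $p_1$.

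*Case 2: there is no such point.* Choose $A_1,\dots,A_L$ in succession, with $A_l$ dominating $[D]\setminus(A_0\cup\dots\cup A_{l-1})$. Let $J$ be the set of coordinates that remain. Apply (F3) in $J$ at $u^0$, and add zero rows to form $P$. Let $T$ be the set of its nonzero columns, and $B_0=J\setminus T$.

The set $B_0$ omits at most $\theta D$ coordinates. Hence $|\Delta u_{B_0}|_1$ has a positive minimum on $M'$. Let $e$ be the value of $\Delta u$ at a minimiser. By the triangle inequality and (F1),
$$|\Delta u|_\infty\le C|\Delta u_{B_0}|_1\ \text{ on }M,\qquad|\Delta u-e|_\infty\le C|\Delta u_{B_0}|_1\ \text{ on }M'.\tag{3}$$
Let $A_*$ be the set among $A_1,\dots,A_L$ for which $\gamma=|e_{A_*}|_\infty$ is smallest. If $\gamma=0$, take $A=A_*$ and $B=B_0$.

If $\gamma>0$, pick in each of the other $L-1$ sets an index $j$ with $|e_j|\ge\gamma$, and call the resulting set $Y$. For $j\in Y$, multiply $u_j$ by $\gamma/e_j$ and $s_j$ by $(\gamma/e_j)^2$. These factors have modulus at most one. The change preserves silence, the bounds (3) and (F3), the domination by $A_0$, and the bound on $\Delta s_J$ in terms of $\Delta s_{A_*}$. We now have $e_j=\gamma$ on $Y$.

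Let $A_Y$ dominate $Y$ in the new coordinates, and take $A=A_*\cup A_Y$ and $B=B_0\cup(Y\setminus A_Y)$. On $M'$, (3) gives $\gamma\le|\Delta u_j|+C|\Delta u_{B_0}|_1$ for every $j\in Y\setminus A_Y$. There are at least $cD$ such indices, so averaging gives $\gamma\le C|\Delta u_B|_1$ on $M'$.

Whether or not $\gamma=0$, we have $|e_A|_\infty\le\gamma$. So (3) yields $|\Delta u_A|_\infty\le C|\Delta u_B|_1$ on $M\cup M'$. Moreover, $|\Delta u_B|_1$ is small only near $p_0$ in $M$, where (F3) gives $|\Delta u_{A\cup B}|_\infty\le C|P\Delta u|$.

In both cases, $|\Delta s_{B\cup T}|_\infty\le2q|\Delta s_A|_\infty$ on $\mathcal S$ near $s^0$.

*Step 4: localisation.* Choose $\rho>0$ so small that the cube $Q=\{|\Delta s|_\infty\le2\rho\}$ lies in $U$, and that all the dominations hold on $\mathcal S\cap Q$. In Case 1 with $s^1\ne s^0$, also require $s^1\notin Q$.

Put $g_j=E_{t_j}$ for $j\in A\cup B\cup T$ and $g_j=1$ for the other indices, with one exception. In Case 1 with $s^1=s^0$ and $p_1\ne p_0$, choose one index with $u^1_j\ne u^0_j$. It lies outside $A\cup B\cup T$. For this index, let $g_j$ be the affine function of $u_j$ that equals $1$ at $u_j^0$ and $-1$ at $u_j^1$.

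Apply Lemma A.1 to each $g_j$, with intervals centred at $s_j^0$. Their radii are $\rho/(4q)$ and $\rho/(2q)$ for $j\in A_0$, and $\rho$ and $2\rho$ for $j\notin A_0$. Silence gives $\int\prod_j\tilde g_j\,d\nu=0$. On $\operatorname{supp}\nu$, we claim that
$$\prod_j\tilde g_j=\Xi\prod_{j\in A\cup B\cup T}E_{t_j},\qquad\text{where}\quad\Xi=\mathbf 1_Q(s)\prod_{j\notin A\cup B\cup T}\tilde g_j.$$
Both sides vanish unless $s\in Q$ and $|\Delta s_{A_0}|_\infty\le\rho/(2q)$. In that case $s\in\mathcal S$, so $|\Delta s|_\infty\le\rho$ by domination. Then $\tilde g_j=g_j$ for all $j\notin A_0$, which proves the claim.

The real function $\Xi$ does not depend on $t$, so $\tilde\nu=\Xi\nu$ is silent on $A\cup B\cup T$. Its variances lie in $\mathcal S\cap Q$, so it satisfies (a). The function $\Xi$ is close to one near $p_0$, so $\tilde\nu$ is nonnegative there and satisfies (c). In Case 1 with $p_1\ne p_0$, both $\Xi$ and $\nu$ are nonpositive near $p_1$, so $\tilde\nu$ is nonnegative there too. With Step 3, this gives (b) for small $r_0$.

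The constant $\Lambda$ in these conditions depends only on $q$ and $\kappa$. This contradicts Lemma A.3 for $D\ge D_0(q,\kappa)$. ∎

### A.2 Relative bounds for arbitrary noise

We work under the assumptions of Theorem 3.3. Constants depend only on $\mathcal Z$, $\mathcal Z'$ and $K$, and $D$ is large.

**Lemma A.4.** *There are an integer $n\le C$, disjoint sets $B_1,\dots,B_5\subset[D]$, and $n\times D$ matrices $P^1,\dots,P^5$ with the following properties. The columns of $P^b$ vanish outside $B_b$ and have norm at most $C/D$. Moreover,*
$$c|z-y|\le|P^b(\mu(z)-\mu(y))|\le C|z-y|$$
*on $\mathcal Z$, and the same holds for $\mu'$ on $\mathcal Z'$.*

**Proof.** Fix a small $\eta>0$. By the Arzelà–Ascoli theorem, the pairs $(\mu_j,\mu_j')$ can be divided into $n=n(\eta)$ classes of diameter at most $\eta$ in the Lipschitz norm. Call a class large if it has at least $\eta D/n$ indices, and split each large class into five nearly equal parts. For a large class, the corresponding row of $P^b$ averages over its $b$-th part. The other rows are zero.

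Only the lower bound needs proof. The small classes contribute at most $C\eta|z-y|^2$ to $|\mu(z)-\mu(y)|_D^2$. For small $\eta$, some index $j$ in a large class therefore has $|\mu_j(z)-\mu_j(y)|\ge|z-y|/(2K)$. The average increment over any part of that class has modulus at least $(1/(2K)-\eta)|z-y|$. The same argument applies to $\mu'$. ∎

We will use the following consequence twice. If $u^0\in\mathbb R^D$ and $z_b\in\mathcal Z'$ minimises $|P^b(\mu'(\cdot)-u^0)|$, then the triangle inequality gives
$$|P^b(\mu'(z')-u^0)|\ge c|z'-z_b|\qquad\text{for all }z'\in\mathcal Z'.\tag{4}$$

**Lemma A.5.** *The latent spaces have the same dimension, and for every $z\in\mathcal Z$ there is $z'\in\mathcal Z'$ with $|\Theta(z)-\Theta'(z')|_\infty\le Ch^2$.*

**Proof.** Let $F$ be a polynomial that is affine in each coordinate and does not depend on $x_l$. Let $m$ be the conditional expectation of $1$, $x_l$ or $x_l^2$, that is, $m=1$, $\mu_l$ or $\mu_l^2+\sigma_l^2$. By conditional independence, the product of $F(x)$ with this monomial has conditional expectation $F(\mu)m$. The Cauchy–Schwarz inequality for the measure $|\mathbb P-\mathbb P'|$ then gives
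$$\Big|\int F(\mu)\,m\,d\pi-\int F(\mu')\,m'\,d\pi'\Big|\le C\sqrt\delta\ \sup\,\mathbb E\big[|F(x)|^2\mid z\big]^{1/2}.\tag{5}$$
The supremum is over the latent points of both models.

*Step 1: a kernel at scale $D^{-1/2}$.* Fix $z_0\in\mathcal Z$, and put $u^0=\mu(z_0)$ and $\Delta u=u-u^0$. For $u\in[-K,K]^D$, let $X(u)$ have independent coordinates with values $\pm K$ and mean $u$. Define
$$G(u)=\mathbb E\exp\big(-D|P^1(X(u)-u^0)|^2\big).$$
This is a polynomial in $u_{B_1}$, affine in each coordinate. Jensen's and Hoeffding's inequalities give, on the cube,
$$c\,e^{-D|P^1\Delta u|^2}\le G(u)\le C\,e^{-cD|P^1\Delta u|^2}.\tag{6}$$

Expand $G(x)$ in products of the centred coordinates $x_j-\mu_j(z)$. This shows that $\mathbb E[G(x)^2\mid z]$ depends only on the means and variances of the $x_j$, and increases with the variances. The coordinates of $X(\mu(z))$ have the same means and at least the same variances. Since $0\le G\le1$ on the cube, $\mathbb E[G(x)^2\mid z]\le1$ in both models.

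Let $d,d'$ be the latent dimensions. By (6), $\int G(\mu)\,d\pi\ge cD^{-d/2}$. By (4) and (6), $G(\mu'(z'))\le Ce^{-cD|z'-z_1|^2}$, whose integral is at most $CD^{-d'/2}$. So (5) with $m=1$ forces $d'\le d$. By symmetry $d=d'$, and from now on $q$ denotes this common dimension.

The normalised measures $G(\mu)\pi$ and $G(\mu')\pi'$ have mean distance at most $CD^{-1/2}$ from $z_0$ and $z_1$ respectively. Hence (5) with $m=\mu_l$ gives $|\mu_l'(z_1)-u_l^0|\le CD^{-1/2}$ for all $l\notin B_1$. It follows that
$$G(u)\le C\exp\big(-cD|\Delta u_{B_2}|_\infty^2\big)\qquad\text{on }\mu(\mathcal Z)\cup\mu'(\mathcal Z').\tag{7}$$

*Step 2: a kernel at scale $h$.* Let $r=Hh$, where $H$ is a large constant. Until it is fixed, the other constants do not depend on $H$. For large $D$ we have $H/D\le r\le D^{-1/2}$.

Take an even smooth probability density $\psi$, supported in the unit ball of $\mathbb R^n$, whose Fourier transform $w$ is nonnegative. With $P=P^2$, define the real polynomial
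$$F(u)=G(u)\int\psi(t)\prod_{j\in B_2}(1+\zeta_j)\,dt,\qquad\zeta_j=\frac{i\,(t\cdot P_j)\,\Delta u_j}r.$$
By independence and Step 1,
$$\mathbb E[F(x)^2\mid z]\le\big(1+C/(Dr)^2\big)^D\le e^{C/(Dr^2)}.$$
For $\delta>0$ we have $1/(Dr^2)\le H^{-2}\log(1/\delta)$. So for large $H$, the right side of (5) is at most $C\delta^{1/4}\le Cr^{q+3}$. For $\delta=0$ it is zero.

Now let $u$ lie on either mean manifold. For complex $t$ with $|t|\le2$, we have $|\zeta_j|\le C/H\le1/2$ and
$$\sum_j|\zeta_j|^2\le\gamma:=CH^{-2}D|\Delta u_{B_2}|_\infty^2.$$
Since $|\log(1+\zeta_j)-\zeta_j|\le|\zeta_j|^2$, the product equals $e^{it\cdot P\Delta u/r}(1+\alpha(t))$, where $\alpha$ is holomorphic and $|\alpha|\le\gamma e^\gamma$. By (7), $G(u)\gamma e^\gamma\le CH^{-2}$ for large $H$. Cauchy's estimates bound the derivatives of $\alpha$ on the support of $\psi$. Integration by parts in $t$ then yields
$$\big|F(u)-G(u)\,w(P\Delta u/r)\big|\le CH^{-2}\big(1+|P\Delta u|/r\big)^{-q-3}.\tag{8}$$

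The term $Gw$ is nonnegative. By (6), it is at least $c$ at $\mu(z)$ when $|z-z_0|\le cr$. The error in (8) has integral at most $CH^{-2}r^q$. We can therefore fix $H$ so that
$$I:=\int F(\mu)\,d\pi\ge cr^q.$$
By (5), the integral $I'=\int F(\mu')\,d\pi'$ is also at least $cr^q$. Finally, (4), (8) and the decay of $w$ give
$$|F(\mu(z))|\le C\Big(1+\frac{|z-z_0|}r\Big)^{-q-3},\qquad|F(\mu'(z'))|\le C\Big(1+\frac{|z'-z_2|}r\Big)^{-q-3}.\tag{9}$$

*Step 3: barycentres.* Let $b=I^{-1}\int z\,F(\mu(z))\,\pi(dz)$, computed in the Euclidean space that contains $\mathcal Z$. By (9),
$$|b-z_0|\le Cr,\qquad I^{-1}\int|z-b|^2\,|F(\mu(z))|\,\pi(dz)\le Cr^2.$$
Let $\bar z$ be the point of $\mathcal Z$ nearest to $b$. Extend $m$ to the ambient space using the nearest-point projection and a fixed cutoff, which keeps its $C^2$ norm bounded. Taylor's formula at $b$ gives
$$I^{-1}\int F(\mu)\,m\,d\pi=m(\bar z)+\mathcal O(r^2).$$
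The same construction in the second model gives a point $\bar z'$. Neither point depends on $m$. So (5) shows that $|m(\bar z)-m'(\bar z')|\le Cr^2$ for $m=\mu_l$ and for $m=\mu_l^2+\sigma_l^2$. The standard deviations are bounded below, and hence
$$|\Theta_l(\bar z)-\Theta_l'(\bar z')|\le Ch^2\qquad\text{for all }l\notin B_1\cup B_2.\tag{10}$$

The map $z_0\mapsto\bar z$ is continuous and moves points by at most $Cr$. It is thus homotopic to the identity of the closed manifold $\mathcal Z$. Its degree modulo two is one, so it is onto. Every $z\in\mathcal Z$ therefore has a partner $z'$ satisfying (10).

Repeating the argument with $B_3,B_4$ gives a partner $z''$ for the coordinates outside $B_3\cup B_4$. Both partners match $z$ on $B_5$, so Lemma A.4 gives $|z'-z''|\le Ch^2$. Thus $z'$ works for all coordinates. ∎

For $\xi=(\xi^\mu,\xi^\sigma)\in\mathbb R^{2D}$, put $\mathcal F(\xi)=\mathbb E|\xi^\mu+\xi^\sigma\odot\epsilon|_D$, so that $\|v\|_F=\mathcal F(d\Theta(v))$.

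**Lemma A.6.** *If $|\xi|_\infty\le C$ and $|\xi|_D\ge c$, then the derivative of $\mathcal F-|\cdot|_D$ at $\xi$ in any direction $\zeta$ is $\mathcal O(|\zeta|_\infty/D)$.*

**Proof.** Assume $|\zeta|_\infty=1$. Put $X=\xi^\mu+\xi^\sigma\odot\epsilon$ and $Y=\zeta^\mu+\zeta^\sigma\odot\epsilon$, and let $S=|X|_D^2$ and $U=\frac1D\sum_jX_jY_j$. Since $X\ne0$ almost surely, the derivative equals
$$\mathbb E\big[U/\sqrt S\big]-\mathbb EU/\sqrt{\mathbb ES}.$$
This is the expectation of the remainder $\mathcal R$ in the first-order expansion of $U/\sqrt S$ at $(\mathbb EU,\mathbb ES)$. We have
$$|\mathcal R|\le C(1+|U|+|Y|_D)\big(|U-\mathbb EU|^2+|S-\mathbb ES|^2\big).$$
For $S\ge\mathbb ES/2$ this is Taylor's formula. For $S<\mathbb ES/2$ it follows from $|U|/\sqrt S\le|Y|_D$ and $|S-\mathbb ES|\ge c$.

Both $U$ and $S$ are averages of $D$ independent variables with bounded moments, so their centred $L^4$ norms are $\mathcal O(D^{-1/2})$. The Cauchy–Schwarz inequality gives $\mathbb E|\mathcal R|\le C/D$. ∎

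**Proof of Theorem 3.3.** Give $\mathbb R^{2D}$ the Euclidean norm $|\cdot|_D$. By regularity, $\Theta$ and $\Theta'$ are bi-Lipschitz for both $|\cdot|_D$ and $|\cdot|_\infty$. By Taylor's formula, a chord of $\Theta'(\mathcal Z')$ of length $t$ lies within $Ct^2$ of the tangent space at its endpoint.

Federer (1959, Theorem 4.18) shows that such a bound implies a reach of at least $1/(2C)$. The nearest-point projection onto $\Theta'(\mathcal Z')$ is therefore $C^1$ in a neighbourhood of fixed width. At a point with normal displacement $\mathbf n$, its differential is the orthogonal projection onto the tangent space followed by $(\mathrm{Id}-A_{\mathbf n})^{-1}$. Here $A_{\mathbf n}$ is the shape operator, and $\|A_{\mathbf n}\|\le C|\mathbf n|_D$.

Define $\varphi$ so that $\Theta'(\varphi(z))$ is the point nearest to $\Theta(z)$. Then $\varphi(z)$ is within $Ch^2$ of the partner given by Lemma A.5, so
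$$|\Theta'\circ\varphi-\Theta|_\infty\le Ch^2.\tag{11}$$

Let $v$ be a tangent vector at $z$ with $|v|=1$. Put $\xi=d\Theta(v)$ and $\xi'=d(\Theta'\circ\varphi)(v)$, and let $T'$ be the tangent space of $\Theta'(\mathcal Z')$ at $\Theta'(\varphi(z))$.

Apply (11) at $z$ and at $\exp_z(hv)$. The images of these points under $\varphi$ are within $Ch$ of each other. Taylor's formula in both models then gives $\xi''\in T'$ with $|\xi-\xi''|_\infty\le Ch$. By Pythagoras' theorem, the orthogonal projection of $\xi$ onto $T'$ has norm $|\xi|_D-\mathcal O(h^2)$. The formula for the differential now gives
$$\big||\xi'|_D-|\xi|_D\big|\le Ch^2,\qquad|\xi'-\xi''|_D\le Ch.$$
Since $|\xi|_D\ge c$, the first inequality is the Riemannian bound.

The norms $|\cdot|_D$ and $|\cdot|_\infty$ are uniformly equivalent on $T'$, so the second inequality gives $|\xi'-\xi|_\infty\le Ch$. Lemma A.6, applied along the segment from $\xi$ to $\xi'$, yields
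$$|\mathcal F(\xi')-\mathcal F(\xi)|\le Ch^2+Ch/D\le Ch^2.$$
Since $\mathcal F(\xi)\ge|d\mu(v)|_D\ge c$, this is the Finsler bound.

It remains to show that $\varphi$ is a diffeomorphism. Its differential is injective and the dimensions agree. Since $\mathcal Z$ is compact and $\mathcal Z'$ is connected, $\varphi$ is a surjective local diffeomorphism. Suppose that $\varphi(z)=\varphi(y)$ with $z\ne y$. Then the chord $\Theta(z)-\Theta(y)$ is orthogonal to $T'$, and $|z-y|\le Ch^2$ by (11). Such a short chord makes an angle $\mathcal O(h^2)$ with the tangent space at $\Theta(z)$, and hence an angle $\mathcal O(h)$ with $T'$. This is impossible for large $D$, so $\varphi$ is injective. ∎
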